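# Boosting with Structural Sparsity in High Dimensions: A Sharp Threshold for Split LBI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split LBI replaces the constraint $\gamma=D\beta$ of the generalized Lasso by a quadratic penalty. This is known to improve model selection when the design has full column rank. We determine what it achieves for Gaussian designs with far fewer observations than unknowns. For a piecewise constant signal with $s$ separated jumps of size $\delta$ and noise level $\sigma$, the best tuned path finds every jump before any false one precisely when the sample size exceeds
$$\sqrt{2sp\log s}+8\sigma^2\delta^{-2}\log s .$$
The fused Lasso fails throughout the regime $n=o(p)$. The second term is necessary for every estimator, so Split LBI is optimal, including the constant, whenever that term dominates. For an arbitrary operator $D$, we also find the asymptotically exact probability of sign recovery by the penalized form of the method.

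## 1. Introduction

We observe
$$y=X\beta^\star+\epsilon,\qquad \gamma^\star=D\beta^\star,\qquad S=\operatorname{supp}(\gamma^\star),\quad s=|S|,$$
where $X\in\mathbb R^{n\times p}$ and $D\in\mathbb R^{m\times p}$, and we want the sign pattern of $\gamma^\star$. The generalized Lasso (Tibshirani and Taylor, 2011) minimizes $|y-X\beta|^2/(2n)+\lambda\|D\beta\|_1$. It finds this pattern only under a restrictive condition (Vaiter et al., 2013).

Huang, Sun, Xiong and Yao (2017) introduced the loss
$$\ell(\beta,\gamma)=\frac1{2n}|y-X\beta|^2+\frac1{2\nu}|\gamma-D\beta|^2$$
and the iteration *Split LBI*, started at zero:
$$\beta_{k+1}=\beta_k-\kappa\alpha\nabla_\beta\ell(\beta_k,\gamma_k),\quad z_{k+1}=z_k-\alpha\nabla_\gamma\ell(\beta_k,\gamma_k),\quad \gamma_{k+1}=\kappa\operatorname{prox}_{\|\cdot\|_1}(z_{k+1}).$$
In the time scale $\tau=k\alpha/\nu$, its limit as $\kappa\to\infty$ and $\alpha\to0$ is *Split ISS*:
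$$\nabla_\beta\ell(\beta,\gamma)=0,\qquad \dot\rho=D\beta-\gamma,\qquad \rho\in\partial\|\gamma\|_1,\qquad\rho(0)=0 .$$
The penalized form, which minimizes $\ell+\|\gamma\|_1/(\nu\tau)$, is the *Split Lasso* (Cao, Sun and Yao, 2024).

Call Split ISS or Split LBI **path consistent** if it reaches $\operatorname{sign}\gamma=\operatorname{sign}\gamma^\star$ with no false positive on the way. Huang et al. prove this under an irrepresentable condition $\mathrm{irr}(\nu)<1$. Their comparison theorem shows that $\mathrm{irr}(\nu)\to0$ as $\nu\to\infty$ exactly when $\ker X\subseteq\ker D_S$. For a generic design this requires $n\ge p$, which leaves a basic question open: *does splitting help in high dimensions, and by how much?*

### 1.1. Improved Model Selection with Few Observations

The answer depends on $D$. Theorem 1 shows that a Gaussian design acts like an orthogonal one, with $\nu$ replaced by a smaller parameter $\mu$ and with an explicit Gaussian perturbation. If $D$ is well conditioned, $s$ is bounded and $n\ll p$, the improvement in $\mathrm{irr}(\nu)$ disappears (Corollary 1).

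For the difference operator the gain is polynomial. Theorems 2 and 3 prove the threshold in the abstract for $p^c\le s\le p^{1-c}$, and give a value of $\nu$ that attains it.

### 1.2. Related Work

Wainwright (2009) found the sharp threshold of the ordinary Lasso under Gaussian designs. Jia and Rohe (2015) used preconditioning to weaken its irrepresentable condition. For $X=I$, the inconsistency of the fused Lasso was studied by Qian and Jia (2012), who also gave a preconditioned remedy, and by Rojas and Wahlberg (2014). The consistency theorem of Cao, Sun and Yao (2024) for the Split Lasso assumes $\mathrm{irr}(\nu)<1$.

Cai and Xu (2015) and Genzel, März and Seidel (2020) bound the number of Gaussian measurements needed by total variation minimization. Wang et al. (2021) locate change points by post-processing the fused Lasso. These works do not treat exact selection by a regularization path.

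Equation (2.1) below is familiar from random matrix theory and ridge regression (Knowles and Yin, 2017; Cheng and Montanari, 2024). The closest result to Theorem 1 is that of Han and Xu (2023), who describe Lipschitz functions of the ridge estimator when $n\asymp p$. We need its extreme coordinates, with no restriction on $p/n$ or on conditioning.

### 1.3. Paper Organization

Section 2 gives the comparison theorem and Section 3 gives deterministic properties of paths. Section 4 states the threshold, and Section 5 explains its proof. Full proofs are in the appendices.

### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $T=S^c$, $X^*=X^\top/n$ and $\rho^\star=\operatorname{sign}\gamma^\star_S$. The rows of $D$ are $d_j^\top$, and $D_S,D_T$ are row submatrices. For $A\succ0$, put $|x|_A^2=x^\top Ax$. The constants $C,c'>0$ may change from line to line.

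## 2. Assumptions and Comparisons

### 2.1. Basic Assumptions

Throughout, $X$ has independent $N(0,1)$ entries and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. Let $L=D_T^\top D_T$, and suppose $\dim\ker L<n$. The *effective splitting parameter* $\mu>0$ is the unique solution of
$$\frac\mu\nu+\frac{\operatorname{tr}R}{n}=1,\qquad R=\mu(L+\mu I)^{-1}.\tag{2.1}$$
Put $n'=n-\operatorname{tr}R^2$, which is always positive.

**Assumption 1.** $n'\ge c_0n$ for a constant $c_0>0$.

For $r\in\mathbb R^s$ and $\tau\ge0$, define
$$u(r,\tau)=(L+\nu X^*X)^{-1}(\tau\nu X^*\epsilon-D_S^\top r),\qquad \bar u(r)=-(L+\mu I)^{-1}D_S^\top r .$$
In this notation, $\mathrm{irr}(\nu)=\max_{\|r\|_\infty\le1}\|D_Tu(r,0)\|_\infty$.

### 2.2. Comparison Theorem in High Dimensions

Let $\Xi$ be a symmetric $p\times p$ matrix with independent centered Gaussian entries on and above the diagonal, of variances $2$ and $1$ respectively. Let $g\sim N(0,I_p)$ be independent of $\Xi$, and set
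$$u^g(r,\tau)=\bar u(r)+\frac{R\,(\Xi\,\bar u(r)+\sigma\tau g)}{\sqrt{n'}} .$$

**Theorem 1 (Gaussian comparison).** *Under Assumption 1, for every $r$, $\tau$ and rectangle $\mathcal A\subseteq\mathbb R^m$,*
$$\big|\mathbb P(Du(r,\tau)\in\mathcal A)-\mathbb P(Du^g(r,\tau)\in\mathcal A)\big|\le C\Big(\frac{\log^9(2mn)}{n}\Big)^{1/12},$$
*where $C$ depends only on $c_0$. Up to the same error, the probability that the Split Lasso at $\tau$ has a sign consistent minimizer is*
$$\mathbb P\Big(\|D_Tu^g(\rho^\star,\tau)\|_\infty\le1,\quad \tau|\gamma_i^\star|+\rho_i^\star d_i^\top u^g(\rho^\star,\tau)>1\ \ \forall i\in S\Big).$$

The matrix $D$ may be redundant and arbitrarily ill conditioned. Designs with row covariance $\Sigma_X\succ0$ are covered by replacing $D$ with $D\Sigma_X^{-1/2}$.

**Corollary 1.** *Suppose that $s$, $\|D\|$ and $\|D_T^\dagger\|$ are bounded, that $\dim\ker L+\log m=o(n)$, and that $n=o(p)$. Then, as $n\to\infty$, for every sequence $\nu$,*
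$$\mathrm{irr}(\nu)-\|D_TL^\dagger D_S^\top\|_{\infty\to\infty}\to0\quad\text{in probability}.$$

The subtracted quantity does not depend on $\nu$. To see a gain, we therefore turn in Section 4 to an operator with small singular values.

## 3. Basic Properties of Paths

Define $\Omega r=r-D_Su(r,0)$ and the oracle estimator $\gamma^o=\gamma_S^\star+D_Su(0,1)$. The matrix $\Omega$ is symmetric and $\Omega\succeq I$. The *oracle flow* is the unique solution of the monotone inclusion
$$\Omega\dot\rho_S=\gamma^o-\gamma_S,\qquad \rho_S\in\partial\|\gamma_S\|_1,\qquad\rho_S(0)=0.\tag{3.1}$$
Almost everywhere $\langle\gamma_S,\dot\rho_S\rangle=0$, and hence $|\dot\rho_S|\le|\gamma^o|$. The following reduction uses the oracle dynamics of Osher et al. (2016) and Huang et al. (2017).

**Lemma 1.**

1. *The Split Lasso at $\tau$ has a sign consistent minimizer if and only if $\|D_Tu(\rho^\star,\tau)\|_\infty\le1$ and $\operatorname{sign}(\tau\gamma^o-\Omega\rho^\star)=\rho^\star$.*
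2. *If the oracle flow satisfies $\|D_Tu(\rho_S(\tau),\tau)\|_\infty<1$ on $[0,\bar\tau]$, then Split ISS agrees with it there and has no false positive.*
3. *If Split ISS is path consistent, or the Split Lasso is sign consistent somewhere, then $\|D_Tu(\rho^\star,\tau)\|_\infty\le1$ for some $\tau\ge\tau_{\min}:=|\rho^\star|_\Omega/|\gamma^o|_{\Omega^{-1}}$.*

*Proof.* For the Split Lasso put $u=\tau(\beta-\beta^\star)$ and $\Gamma=\tau\gamma$. For Split ISS put $u=\int_0^\tau(\beta-\beta^\star)$ and $\Gamma=\int_0^\tau\gamma$. In both cases the defining equations become
$$\nu X^*(Xu-\tau\epsilon)+D^\top\rho=0,\qquad\rho=Du+\tau\gamma^\star-\Gamma .$$
When $\Gamma_T=0$, they are equivalent to
$$u=u(\rho_S,\tau),\qquad\rho_T=D_Tu,\qquad\Gamma_S=\tau\gamma^o-\Omega\rho_S.$$
This proves part 1. It also proves part 2, since $\rho$ is unique (Huang et al., 2017, Theorem 2). For part 3, the flow satisfies $\frac d{d\tau}|\rho_S|_\Omega\le|\gamma^o|_{\Omega^{-1}}$ because $\langle\rho_S,\gamma_S\rangle\ge0$. For the Split Lasso, apply Cauchy–Schwarz to $\langle\rho^\star,\Gamma_S\rangle\ge0$. ∎

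For a continuous scalar path on $[0,\bar\tau]$, let
$$\|f\|_v^2=\sup_{\text{partitions}}\sum_k|f(\tau_k)-f(\tau_{k-1})|^2 .$$
For a vector path, put $\|f\|_v^2=\sum_i\|f_i\|_v^2$. Let $V_l(f)^2$ be the sum of its squared Euclidean increments over the $2^l$ dyadic intervals of level $l$.

A scalar path $x=f-K$ is the *reflection* of $f$ if all three paths are Lipschitz and start at zero, $|x|\le1$, and $\dot K$ lies in the normal cone of $[-1,1]$ at $x$.

**Lemma 2 (Stability in 2-variation).**

1. *If $x,\tilde x$ are the reflections of $f,\tilde f$, then $\|x-\tilde x\|_v\le2\|f-\tilde f\|_v$.*
2. *Every continuous path satisfies $\|f\|_v\le\sqrt2\sum_lV_l(f)$. If $\bar\tau|\dot f|\le p^C$, then*
$$\sqrt2\sum_lV_l(f)\le C'\log p\,\|f\|_v+p^{-10}.$$
*Consequently $\|Af\|_v\le\|A\|\,(C'\log p\,\|f\|_v+p^{-10})$ for every matrix $A$.*

Part 1 is a form of a theorem of Falkowski and Słomiński (2017). Part 2 is the Rademacher–Menshov argument (see Lewko and Lewko, 2012). We include the short proofs.

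*Proof.* Put $k=K-\tilde K$ and $e=f-\tilde f$, so that $x-\tilde x=e-k$. The path $k$ is nonincreasing where $e<k$ and nondecreasing where $e>k$.

Take a partition. Merging increments of equal sign increases the sum of squares, so assume that the increments of $k$ alternate in sign. Let $\tau_l'$ be the first time in $[\tau_{l-1},\tau_l]$ at which $k=k(\tau_l)$, and let $\tau'_0=0$. After a rise, $e(\tau_l')\ge k(\tau_l)$. After a fall, $e(\tau_l')\le k(\tau_l)$. Thus the increments of $e$ along $(\tau'_l)$ dominate those of $k$, and $\|k\|_v\le\|e\|_v$. This proves part 1.

An interval with dyadic endpoints is a disjoint union of dyadic intervals, at most two from each level. Minkowski's inequality and continuity give the first claim of part 2. The others follow from $V_l(f)\le\min(\|f\|_v,2^{-l/2}p^C)$ and $V_l(Af)\le\|A\|V_l(f)$. ∎

## 4. Path Consistency of Split ISS and Split LBI

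From now on $(D\beta)_j=\beta_{j+1}-\beta_j$, and limits are taken as $p\to\infty$. The numbers $\sigma\ge0$ and $\delta>0$ may depend on $p$.

**Assumption 2.** For a constant $c>0$:

- $p^c\le s\le p^{1-c}$, $s=o(n)$ and $n=o(p)$;
- each of the $s+1$ constant segments of $\beta^\star$ has length at least $n/s$;
- $\delta\le|\gamma_i^\star|\le p^{1/c}\delta$ for $i\in S$.

The required length is a vanishing fraction of the average length. The signs of the jumps are arbitrary. Define
$$n_1=\sqrt{2sp\log s},\qquad n_2=8\sigma^2\delta^{-2}\log s .$$

### 4.1. Consistency of Split ISS

**Theorem 2 (Sharp threshold).** *Suppose Assumption 2 holds, and fix $\eta\in(0,1)$.*

1. *Let $n\ge(1+\eta)(n_1+n_2)$, and choose*
$$\nu=\frac{8s\log s}{p\,(1-n_1/n)},\qquad\bar\tau=\frac{1+\eta/4}{\delta}\sqrt{\frac p{2s\log s}} .$$
*With probability tending to one, Split ISS has no false positive on $[0,\bar\tau]$, and at $\bar\tau$ it is sign consistent with $\gamma_S=\gamma^o$. The Split Lasso at $\bar\tau$ is also sign consistent.*

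2. *Let $n\le(1-\eta)(n_1+n_2)$, and let every jump have magnitude $\delta$. For every deterministic sequence $\nu>0$, with probability tending to one, Split ISS is not path consistent and no point of the Split Lasso path is sign consistent.*

### 4.2. Consistency of Split LBI

Let $H$ be the Hessian of $\ell$.

**Theorem 3.** *In the setting of Theorem 2, there is a deterministic sequence $\kappa_0$ such that the following holds whenever $\kappa\ge\kappa_0$ and $\kappa\alpha\|H\|\le1$. Split LBI is path consistent with probability tending to one in case 1, with stopping index $\lfloor\nu\bar\tau/\alpha\rfloor$. It is path consistent with probability tending to zero in case 2.*

### 4.3. Comparison with Other Estimators

**Proposition 1.** *Suppose Assumption 2 holds.*

1. *With probability tending to one, the fused Lasso (the generalized Lasso for this $D$) has no sign consistent minimizer at any $\lambda>0$. This holds even if $\sigma=0$.*
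2. *If $n\le(1-\eta)n_2$, then for every estimator the worst-case probability of recovering $S$, over the signals in Assumption 2, tends to zero.*

**Remark.** When $n_1=o(n_2)$, Split LBI therefore attains the information-theoretic threshold, including the constant $8$. The term $n_1$ is the cost of selecting exactly along these paths and does not bind other procedures. Without noise, total variation minimization recovers evenly spaced jumps from $O(s\log^2p)$ measurements (Genzel, März and Seidel, 2020).

## 5. Proof Ideas for the Path Consistency Theorems

Let $\theta\approx\sqrt\mu$. Once a jump is selected, the mean of the dual variable decays like $e^{-\theta k}$ at distance $k$ from it. Each neighbor of a jump thus has a margin of about $\theta$.

By Theorem 1, at the time when the weakest jump enters, the fluctuation at a neighbor has variance about $\theta^2(s/\theta+4\sigma^2/\delta^2)/n'$. Here $n'\approx n-p\theta/4$. All $2s$ neighbors stay inactive when
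$$n>\frac{p\theta}4+\frac{2s\log s}\theta+\frac{8\sigma^2\log s}{\delta^2}.$$
Minimizing over $\theta$ gives $n_1+n_2$.

The main difficulty is that the trajectory $\rho_S(\tau)$ depends on the same design as the fluctuation. The quantity $\mathrm{irr}(\nu)$ avoids this dependence by maximizing over the whole cube, which costs a factor of order $\sqrt s$.

We instead remove one direction from the design, in the spirit of El Karoui et al. (2013), and compare the two flows. The comparison needs a path norm in which both reflections and matrices act boundedly. Lemma 2 provides one, at the price of a logarithm.

## 6. Conclusion

Variable splitting can improve model selection when $n\ll p$, and its effect is governed by equation (2.1). For change points it gives exact selection from $n_1+n_2$ observations, in a regime where the fused Lasso fails. The results assume Gaussian data, and we have not quantified the constant $\kappa_0$ in Theorem 3.

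## Appendix A. Proof of the Comparison Theorem

Put $\omega=\mu/\nu\le1$ and $\tilde L=L/\mu$, so that $R=(\tilde L+I)^{-1}$. Let $W_1=X/\sqrt n$ and $W=(X,\epsilon/\sigma)/\sqrt n$. If $\sigma=0$, use an independent Gaussian last column. We regard $\mathbb R^p$ as a subspace of $\mathbb R^{p+1}$ and write $h=(h_1,h_0)$ with $h_1\in\mathbb R^p$. Define
$$J=\begin{pmatrix}\tilde L&W_1^\top\\W_1&-\omega I\end{pmatrix},\qquad J^{-1}=\begin{pmatrix}G&B^\top\\B&-Q\end{pmatrix},\qquad\hat q=\frac{\operatorname{tr}Q}n .$$
Then
$$G=(\tilde L+W_1^\top W_1/\omega)^{-1},\qquad\tilde LG+W_1^\top B=I,\qquad W_1B^\top+\omega Q=I.$$

For $a,h\in\mathbb R^{p+1}$, define $u(h)\in h+\mathbb R^p$, $\xi(h)\in\mathbb R^n$ and $Z(a,h)$ by
$$\binom{u(h)-h}{\xi(h)}=J^{-1}\binom{h_1}{-Wh},$$
$$Z(a,h)=a^\top\big(u(h)-W^\top\xi(h)\big)=a^\top h+\binom{a_1}{-Wa}^{\!\top}J^{-1}\binom{h_1}{-Wh}.$$
The first block equation gives
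$$a^\top u(h)=a^\top h+Z(Ra_1,h).\tag{A.1}$$
For $h=(\bar u(r),-\sigma\tau)$, the first $p$ coordinates of $u(h)$ equal $u(r,\tau)$.

Differentiation gives $d\xi=-B\,dW_1^\top\xi+Q\,dW\,u$ and
$$\nabla_WZ(a,h)=-\xi(a)u(h)^\top-\xi(h)u(a)^\top.\tag{A.2}$$
Let $f$ be a Lipschitz function of $W$, supported where $\|J^{-1}\|$ is bounded. Gaussian integration by parts, used as in Bellec and Zhang (2023), yields
$$\mathbb E[Z(a,h)f]=\mathbb E\Big[\Big((1-\hat q)a^\top u(h)+\frac{\xi(h)^\top Ba_1}n\Big)f\Big]-\frac1n\mathbb E[\xi(h)^\top(\nabla f)a].\tag{A.3}$$

**Lemma 3.** *Under Assumption 1, $\|J^{-1}\|\le C$ with probability at least $1-Ce^{-c'n}$. For a fixed unit $a\in\mathbb R^p$, the same holds with $(\tilde L,W_1)$ replaced by $(\tilde L+aa^\top,W_1(I-aa^\top))$.*

*Proof.* We use two consequences of the min–max inequality of Gordon (1988). For fixed $t>0$, each holds with probability at least $1-Ce^{-c'n}$.

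- On a subset of the unit sphere with Gaussian width $\mathsf w$, we have $\min|W_1x|\ge1-\mathsf w/\sqrt n-t$.
- If $0\preceq A\preceq I$, then $\min_{|y|=1}|A^{1/2}W_1^\top y|\ge\sqrt{\operatorname{tr}A/n}-1-t$.

Since $(I+2\tilde L)^{-1}\preceq(R+R^2)/2$, its trace is at most $(1-c_0/2)n$. By Cauchy–Schwarz, the unit vectors with $x^\top\tilde Lx\le c_0/8$ have squared width at most $(1+c_0/4)(1-c_0/2)n$. The first bound gives
$$x^\top\tilde Lx+|W_1x|^2\ge c'|x|^2\quad\text{for all }x.\tag{A.4}$$
Hence $\|G\|\le C$.

Next,
$$y^\top Qy=\min_x\big\{x^\top\tilde Lx+|y-W_1x|^2/\omega\big\},$$
so $0\preceq Q\preceq I/\omega$. This suffices if $\omega\ge c_0/6$. Otherwise, the matrix $A=(I+\tilde L/2)^{-1}\succeq R+(R-R^2)/2$ has trace at least $(1+c_0/4)n$. Restricting the minimum to $W_1x=y$ gives $Q\preceq2(W_1AW_1^\top)^{-1}\preceq CI$.

The unrestricted minimizer is $x=B^\top y$. It satisfies $x^\top\tilde Lx\le y^\top Qy$ and $|W_1x|=|(I-\omega Q)y|\le|y|$. Thus (A.4) bounds $B$.

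For the modified pair, (A.4) persists because $|W_1a|\le2$. To bound $Q$, restrict also to $x\perp a$. By interlacing, this lowers $\operatorname{tr}A$ by at most one. ∎

The smallest singular value of $J$ is Lipschitz in $W$. We can therefore choose a $C$-Lipschitz cutoff $\chi_0\in[0,1]$ that equals one outside an event of probability $Ce^{-c'n}$ and is supported on $\{\|J^{-1}\|\le C\}$.

**Lemma 4.** *Under Assumption 1, $\mathbb E[\chi_0|\hat q-1|]\le C/n$. Moreover, let $\mathcal V\subseteq\mathbb R^{p+1}$ be a fixed subspace of dimension at most $k$, where $1\le k\le c'n$. With probability at least $1-Ce^{-k}$, all unit $a,h\in\mathcal V$ satisfy*
$$|\hat q-1|+|Z(a,h)|\le C\sqrt{k/n},\qquad\Big|\xi(a)^\top\xi(h)-\frac n{n'}a^\top h\Big|\le C(k/n)^{1/4}.$$

*Proof.* **The trace.** On the support of $\chi_0$,
$$\|\nabla\hat q\|_F=2\|QB\|_F/n\le C/\sqrt n.$$
There we also have $G^{-1}\succeq\tilde L$ and $G^{-1}\succeq I/C$. Hence $G\preceq CR$ and $\operatorname{tr}G\le Cn$. With $\bar q=\mathbb E[\chi_0\hat q]$, the Poincaré inequality gives $\mathbb E[\chi_0|\hat q-\bar q|]\le C/n$.

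For a fixed matrix $A$, sum (A.3) over $h=Re_j$ and $a=A^\top e_j$, with $f=\chi_0$. Here $u(h)=Ge_j$ and $\xi(h)=Be_j$. Since $\|B\|_F^2\le Cn$,
$$\mathbb E[\chi_0\operatorname{tr}(AW_1^\top B)]=\bar q\,\mathbb E[\chi_0\operatorname{tr}(AG)]+O(\|A\|).$$
Taking $A=I$ gives $n=\omega n\bar q+\bar q\,\mathbb E[\chi_0\operatorname{tr}G]+O(1)$, so $\bar q\ge c'$. Taking $A=(\tilde L+\bar qI)^{-1}$ gives $\mathbb E[\chi_0\operatorname{tr}G]=\operatorname{tr}A+O(1)$. Thus
$$\Phi(\bar q)=1+O(1/n),\qquad\text{where }\ \Phi(q)=\omega q+\frac qn\operatorname{tr}(\tilde L+qI)^{-1}.$$
The function $\Phi$ is increasing, with $\Phi(1)=1$, $\Phi'(1)=n'/n$, and $\Phi'\ge c_0/4$ on $(0,2]$. Therefore $\bar q=1+O(1/n)$. Gaussian concentration of $\chi_0\hat q$ gives its tail bound.

**The form $Z$.** Fix unit $a,h$. Multiply $\chi_0$ by a Lipschitz cutoff that equals one when $\max(|Wa|,|Wh|)\le2$ and vanishes when this maximum exceeds $3$. Call the product $\chi$.

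By (A.2), $\chi Z(a,h)$ is $C$-Lipschitz. By (A.3), its mean is $O(1/n)$. Concentration and a union bound over a $1/4$-net of the unit sphere of $\mathcal V$ prove the bound on $Z$. We may also assume $|Wh|\le3|h|$ on $\mathcal V$.

**The inner products.** Replace $\omega$ by $\omega+t$ in $J$, and denote the resulting objects by $u_t,\xi_t,Z_t$. Then $\partial_tZ_t=\xi_t(a)^\top\xi_t(h)$, and $|\partial_t^2Z_t|\le C$ for small $t\ge0$.

Let $q$ solve $\Phi(q)+tq=1$, so that $q=1-tn/n'+O(t^2)$. The pair $(u_t,\xi_t/q)$ solves the system with parameters $(\tilde L/q,(\omega+t)q)$ and input
$$\big((\tilde L+qI)^{-1}(\tilde L+I)h_1,\ h_0\big).$$
These parameters satisfy (2.1), and they satisfy Assumption 1 because $q\le1$.

Apply the bound on $Z$ to this system, on a subspace of dimension $O(k)$. It gives $a^\top(qu_t-W^\top\xi_t)=O(\sqrt{k/n})$. Together with (A.1) and $|u_t-u|\le Ct$, this yields
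$$Z_t(a,h)=t\frac n{n'}a^\top h+O\big(t^2+\sqrt{k/n}\big).$$
The difference quotient at $t=(k/n)^{1/4}$ proves the claim. ∎

**Lemma 5.** *Under Assumption 1, fix unit vectors $a_l,h_l$ for $l\le M$, and put $Y_l=\sqrt{n'}Z(a_l,h_l)$. Let $Y^g$ be centered Gaussian with covariance*
$$\Sigma_{lj}=(a_l^\top a_j)(h_l^\top h_j)+(a_l^\top h_j)(a_j^\top h_l).$$
*The probabilities that $Y$ and $Y^g$ lie in any given rectangle differ by at most $C(\log^9(2Mn)/n)^{1/12}$.*

*Proof.* We use the Stein kernel method (see Fang and Koike, 2021). By including the vectors $-a_l$, it suffices to treat sets $\{Y\le y\}$. Put $k=C\log(2Mn)$; we may assume $k\le c'n$.

Composing a soft maximum with a smooth step gives a function $F$ with
$$1_{\{x\le y\}}\le F(x)\le1_{\{x\le y+e\}},\qquad\sum_l|\partial_lF|\le C/e,\qquad\sum_{l,j}|\partial_{lj}F|\le Ck/e^2 .$$
Let $\chi$ be the cutoff above, now for all the vectors $a_l,h_l$. Differentiate $\mathbb E[\chi F(\sqrt tY+\sqrt{1-t}Y^g)]$ in $t$, with $Y^g$ independent of $W$. Apply (A.3) with $f=\chi\partial_lF$, and integrate by parts in $Y^g$.

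The terms containing only first derivatives of $F$ total $O(1/(e\sqrt{nt}))$. By (A.2), the coefficient of $\partial_{lj}F$ is $\chi(K_{lj}-\Sigma_{lj})/2$, where
$$K_{lj}=\frac{n'}n\Big[\xi(h_l)^\top\xi(h_j)\;a_l^\top u(a_j)+\xi(h_l)^\top\xi(a_j)\;a_l^\top u(h_j)\Big].$$
Lemma 4 and (A.1) give $\mathbb E[\chi\max_{l,j}|K_{lj}-\Sigma_{lj}|]\le C(k/n)^{1/4}$.

Since $\Sigma_{ll}\ge1$, Nazarov's inequality gives $\mathbb P(Y^g\le y+e)-\mathbb P(Y^g\le y)\le Ce\sqrt k$ (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). Using $F$ at $y$ and at $y-e$, the total error is at most $Ck(k/n)^{1/4}/e^2+Ce\sqrt k$. Take $e=k^{1/4}n^{-1/12}$. ∎

*Proof of Theorem 1.* With $h=(\bar u(r),-\sigma\tau)$, equation (A.1) reads
$$d_j^\top u(r,\tau)=d_j^\top\bar u(r)+Z(Rd_j,h).\tag{A.5}$$
Apply Lemma 5, and then Lemma 1(1). ∎

*Proof of Corollary 1.* Since $p\mu/(\mu+\|D\|^2)\le\operatorname{tr}R<n$, we have $\mu\to0$. Then $\operatorname{tr}R^2\le\dim\ker L+C\mu n=o(n)$, so Assumption 1 holds.

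Uniformly over $\|r\|_\infty\le1$, we have $D_T\bar u(r)=-D_TL^\dagger D_S^\top r+O(\mu)$. Also $|\bar u(r)|\le C/\mu$, and $|Rd_j|\le C\mu$ for $j\in T$. By Lemma 4 with $k=\log m+\sqrt n$, the last term of (A.5) at $\tau=0$ tends to zero, uniformly in $r$ and $j\in T$. ∎

## Appendix B. Technical Lemma on the Difference Operator

Write $\mu=2\cosh\theta-2$ and $w=2\sinh\theta/\mu$. Let $j_1<\dots<j_s$ be the jumps. Define $v=v(r)$ by $v_0=v_p=0$, $v_S=r$ and $v_T=D_T\bar u(r)$.

Then $\mu\bar u_j=v_j-v_{j-1}$, and $v_{j+1}+v_{j-1}=2v_j\cosh\theta$ for $j\in T$. On a segment of length $N$ with end values $r',r''$, it follows that
$$v(k)=\frac{r'\sinh\theta(N-k)+r''\sinh\theta k}{\sinh\theta N},\qquad0\le k\le N.\tag{B.1}$$

**Lemma 6.** *Under Assumption 2, for any sequence $\nu$, we have $\theta\to0$ and*
$$\operatorname{tr}R=(1+o(1))\frac{p\theta}2+O(s),\qquad\operatorname{tr}R^2=(1+o(1))\frac{p\theta}4+O(s).$$
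*In particular, Assumption 1 holds. If also $\theta n/s\to\infty$, the following statements hold uniformly.*

1. *$|\bar u(r)|^2=(1+o(1))\theta^{-3}|r|^2$.*
2. *$r-D_S\bar u(r)=w(I-\bar E)r$, where $\bar E$ is tridiagonal with entries $O(e^{-\theta n/s})$.*
3. *If $\|r\|_\infty\le1$ and $j\in T$ is at distance $k$ from the nearer end of its segment, then*
$$1-|v_j|\ge(1-o(1))(1-e^{-\theta k}),\qquad|Rd_j|^2\le\mu^2(1-e^{-\theta k})/\theta .$$

*Proof.* On a segment of length $N$, the eigenvalues of $L$ are $2-2\cos(\pi k/N)$ for $0\le k<N$. Comparing monotone sums with integrals gives
$$\operatorname{tr}R=p\sqrt{\frac\mu{\mu+4}}+O(s),\qquad\operatorname{tr}R^2=\frac{p\sqrt\mu\,(\mu+2)}{(\mu+4)^{3/2}}+O(s).$$
Since $\operatorname{tr}R<n=o(p)$, the first claims follow.

By (B.1), the squared increments of $v$ on a segment sum to $(1+o(1))(r'^2+r''^2)\theta/2$. This gives part 1.

Consider a jump between segments of lengths $N$ and $N'$. The corresponding row of $I-\bar E$ has diagonal entry $(\coth\theta N+\coth\theta N')/2$. Its off-diagonal entries, where present, are $-1/(2\sinh\theta N)$ and $-1/(2\sinh\theta N')$. This gives part 2.

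For part 3, (B.1) gives
$$1-|v_j|\ge\frac{(1-e^{-\theta k})(1-e^{-\theta(N-k)})}{1+e^{-\theta N}}.$$
Finally,
$$\frac{|Rd_j|^2}{\mu^2}\le\big[(D_TD_T^\top+\mu I)^{-1}\big]_{jj}=\frac{\sinh\theta k\,\sinh\theta(N-k)}{\sinh\theta\,\sinh\theta N}\le\frac{1-e^{-\theta k}}\theta .\qquad∎$$

## Appendix C. Proof on Consistency of Split ISS

We prove Theorem 2(1). An event holds *with overwhelming probability* if it fails with probability $O(p^{-K})$ for every $K$. All random bounds below are meant in this sense. We write $A\prec B$ if, for every fixed $t>0$, the bound $|A|\le p^tB$ holds with overwhelming probability.

By (2.1) and Lemma 6, the chosen $\nu$ gives $\theta\sim\sqrt{8s\log s/p}$. Therefore
$$\frac{p\theta}4\sim\frac{2s\log s}\theta\sim\frac{n_1}2,\qquad\frac{\theta n}s\ge(4-o(1))\log s,\qquad\bar\tau\sim(1+\eta/4)\frac w\delta .$$
In particular, the entries of $\bar E$ are $O(s^{-3})$, and $n'\ge(1+\eta)(n_1/2+n_2)$ for large $p$. Put
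$$U=\theta^{-3/2},\qquad b^2=s+\sigma^2\bar\tau^2/U^2,\qquad V=Ub/\sqrt{n'} .$$
Then, for some fixed $\eta_1>0$,
$$2\theta^2V^2\log s\le\frac{(1+\eta/4)^2}{1+\eta}+o(1)\le\frac1{1+\eta_1}.\tag{C.1}$$
Hence $U\sqrt{s/n}\le V\le U\sqrt\theta$. Both $\theta$ and $s/n$ are at most $p^{-c'}$.

Encode $(r,\tau)$ as $x=(r,\sigma\tau/U)\in\mathbb R^{s+1}$, and let $h(x)=(\bar u(r),-\sigma\tau)$. Lemma 6 gives $|h(x)|=(1+o(1))U|x|$ and $\|D_SR\|\le w/U$. We abbreviate $u(h(x))$ to $u(x)$, and similarly for other linear functions of $h$. The matrix $D$ acts on the first $p$ coordinates.

**Step 1: the flow as a reflection.** Define $Ex=r-(r-D_Su(x))/w$. By (A.5),
$$(Ex)_i=(\bar Er)_i+Z(Rd_i,h(x))/w,\qquad i\in S.\tag{C.2}$$
Lemma 4 gives $\|E\|\le C(s^{-3}+\sqrt{s/n})$.

Let $x(\tau)$ encode $(\rho_S(\tau),\tau)$. Integrating (3.1) shows that $\rho_S$ is the coordinatewise reflection of $\tau\gamma_S^\star/w+Ex(\tau)$.

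**Step 2: removing one direction.** Fix a unit $a\in\mathbb R^p$. Put $z=Wa$ and $W_0=W(I-aa^\top)$, which are independent. Let $J_0$ be the modified matrix of Lemma 3, with inverse blocks $G_0,B_0,-Q_0$. Define
$$\binom{u_0(h)-h}{\xi_0(h)}=J_0^{-1}\binom{(I-aa^\top)h_1}{-W_0h}.$$
On the range of $x\mapsto h(x)$, we have $|u_0(h)|+|\xi_0(h)|\le C|h|$. Inputs of the form $h=RD_S^\top y$ give $(u_0,\xi_0)=(G_0D_S^\top y,B_0D_S^\top y)$. Therefore
$$\|G_0D_S^\top\|+\|B_0D_S^\top\|\le Cw/U.$$

Write $Y=Z(a,h)$ and $A=a^\top u(h)$, so that $Y=A-z^\top\xi$. Subtracting the two linear systems gives
$$u-u_0=G_0a\,Y-B_0^\top z\,A,\qquad\xi-\xi_0=B_0a\,Y+Q_0z\,A.\tag{C.3}$$
Consequently,
$$Y+z^\top\xi_0=-(z^\top B_0a)Y+(1-z^\top Q_0z)A.\tag{C.4}$$
The matrix $J-J_0$ has rank at most two, so $\operatorname{tr}Q_0=\operatorname{tr}Q+O(1)$. By Lemma 4 and the independence of $z$, both coefficients on the right of (C.4) are $\prec n^{-1/2}$. Independence also gives
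$$|D_SB_0^\top z|\le C\frac wU\sqrt{s/n},\qquad|z^\top\xi_0(x)|\le CU\sqrt{s/n}\,|x|\quad\text{for all }x.$$

Define $E_0$ and the flow $x^0(\tau)$ as above, with $u_0$ in place of $u$. This flow exists because its matrix $\Omega$ is again symmetric and at least $I$. It is independent of $z$.

By (C.3), there are vectors $e',e''$, not depending on $x$, such that
$$(E-E_0)x=e'Y(x)+e''A(x),\qquad|e'|\le C/U,\quad|e''|\le C\sqrt{s/n}/U.\tag{C.5}$$
Since $|Y(x)|\le CU\sqrt{s/n}\,|x|$ and $|A(x)|\le CU|x|$, we obtain $\|E_0\|\le p^{-c'}$.

The speed bound after (3.1) and Assumption 2 show that both flows have speed at most $p^C/\bar\tau$. Thus Lemma 2 applies. The reflection of $\tau\gamma_i^\star/w$ is its truncation to $[-1,1]$, which has norm at most one. Hence
$$\|x^0\|_v\le2b+2\|E_0x^0\|_v,\qquad\|x-x^0\|_v\le2\|E_0(x-x^0)\|_v+2\|(E-E_0)x\|_v.$$
Because $\|E_0\|\log p\to0$, the terms $\|E_0x^0\|_v$ and $\|E_0(x-x^0)\|_v$ can be absorbed on the left. From here on, $Y$ and $A$ are evaluated along $x(\tau)$. We get
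$$\|x^0\|_v\le Cb,\qquad U\|x-x^0\|_v\le C\big(\|Y\|_v+\sqrt{s/n}\,\|A\|_v+Up^{-10}\big).\tag{C.6}$$

Let $\mathcal G(\tau)=-z^\top\xi_0(x^0(\tau))$. Combining (C.4) and (C.6) gives
$$\|Y-\mathcal G\|_v\prec\sqrt{s/n}\,\|Y\|_v+(s/n+n^{-1/2})\|A\|_v+Up^{-10}.\tag{C.7}$$
Given $W_0$, the process $\mathcal G$ is centered Gaussian. For each fixed $q$, the conditional $L^q$ norm of $V_l(\mathcal G)$ is at most $C_qUV_l(x^0)/\sqrt n$. Lemma 2(2) and Markov's inequality give $\|\mathcal G\|_v\prec V$.

**Step 3: closing the estimate.** Call a vector *local* if it is supported on two consecutive segments. The contraction $R$ preserves locality, and every $Rd_j$ is local.

Suppose that $\|Y\|_v\prec\Lambda$, with probability bounds uniform over local unit vectors $a$. This holds for $\Lambda=p^CU$. By (C.2) and Lemma 2(1),
$$\max_i\|\rho_i\|_v\prec1+\Lambda/U.$$
By (A.1), $A=a^\top\bar u(\rho_S)+Z(Ra,h)$. The first term involves at most three coordinates of $\rho_S$, each with coefficient $O(U)$. Hence $\|A\|_v\prec U+\Lambda$.

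Now (C.7) improves the hypothesis to $\|Y\|_v\prec V+\sqrt{s/n}\,\Lambda$. After a bounded number of repetitions, we may take $\Lambda=V$. Since
$$(s/n+n^{-1/2})U\le(\sqrt{s/n}+s^{-1/2})V,$$
we conclude that
$$\|Y-\mathcal G\|_v\le p^{-c'}V,\qquad\|A\|_v\prec U,\qquad\max_i\|(Ex)_i\|_v\le p^{-c'}.\tag{C.8}$$

**Step 4: no false positive.** By (C.3), (C.6) and (C.8), we have $\sup_\tau|\xi(x)-\xi_0(x^0)|\prec U\le Ub/\sqrt s$. Since $|x(\tau)|\le b$, Lemma 4 gives
$$\sup_\tau\operatorname{Var}(\mathcal G(\tau)\mid W_0)\le(1+o(1))V^2 .$$

Let $\phi(\tau)$ be the squared norm $\|x^0\|_v^2$ computed on $[0,\tau]$. For $\tau<\tau'$, we have $|x^0(\tau')-x^0(\tau)|^2\le\phi(\tau')-\phi(\tau)$, and $\phi\le Cb^2$. The Sudakov–Fernique comparison with Brownian motion gives $\mathbb E[\sup_\tau\mathcal G\mid W_0]\le CV$.

These two bounds concern only $W_0$. We may therefore apply Gaussian concentration conditionally and use (C.8). For all $y\ge0$,
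$$\mathbb P\Big(\sup_\tau|Y|>(1+o(1))V(y+C)\Big)\le2e^{-y^2/2}+p^{-10}.\tag{C.9}$$

Take $j\in T$ at distance $k$ from the nearer end of its segment. Let $a=Rd_j/|Rd_j|$ and $f_k=(1-e^{-\theta k})/\theta$. By (A.5) and Lemma 6(3), the event $\sup_\tau|d_j^\top u|\ge1$ requires
$$\sup_\tau|Y|\ge(1-o(1))\sqrt{f_k}/\theta.$$
By (C.1) and (C.9), its probability is at most $2s^{-(1+\eta_1/2)f_k}+p^{-10}$.

There are at most $2(s+1)$ indices at each distance. Also $f_1\to1$, and $f_k\ge0.6\min(k,1/\theta)$. The probabilities therefore sum to $o(1)$. By Lemma 1(2), there is no false positive on $[0,\bar\tau]$.

**Step 5: every jump is found.** Lemma 2(1) and (C.8) give $\|\rho_S-\rho^\star\|_\infty\le2p^{-c'}$ on $[w/\delta,\bar\tau]$. By (A.5) and Lemma 4,
$$\|\gamma^o-\gamma^\star_S\|_\infty\prec\frac{w\sigma}{U\sqrt n}\le\frac{\delta b}{\sqrt n}\le\delta\sqrt\theta .$$
Thus $\operatorname{sign}\gamma^o=\rho^\star$ and $\min_i|\gamma^o_i|\ge\delta/2$. Step 1 also gives $\Omega\preceq2wI$.

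Use the Bregman potential $\Psi=\sum_i|\gamma_i^o|(1-\rho_i^\star\rho_i)$ of Osher et al. (2016). If $\rho_i\ne\rho_i^\star$, then $\rho_i^\star\gamma_i\le0$. On $[w/\delta,\bar\tau]$, as long as $\Psi>0$, it follows that
$$-\dot\Psi=|\gamma^o-\gamma_S|_{\Omega^{-1}}^2\ge\frac1{2w}\sum_{\rho_i\ne\rho_i^\star}(\gamma_i^o)^2\ge\frac\delta{8w}\max(\delta,p^{c'}\Psi).$$
Since $\Psi\le p^C\delta$, the potential reaches zero by time $(1+o(1))w/\delta<\bar\tau$. From then on, $\rho_S=\rho^\star$ and $\gamma_S=\gamma^o$.

Finally,
$$\bar\tau\gamma^o-\Omega\rho^\star=\bar\tau\gamma_S^\star-w\rho^\star+wEx(\bar\tau)$$
has sign $\rho^\star$ by (C.8). Lemma 1(1) proves the claim for the Split Lasso. ∎

## Appendix D. Proof of the Lower Bounds

*Proof of Theorem 2(2).* By Lemma 1(3), it suffices to show that, with probability tending to one,
$$\|D_Tu(\rho^\star,\tau)\|_\infty>1\quad\text{for all }\tau\ge\tau_{\min}.\tag{D.1}$$

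Let $j=j_i+1$ be the right neighbor of the $i$th jump. Since $d_j=-Le_j$, we have $Rd_j=-\mu(I-R)e_j$. By (B.1),
$$R_{jj}=1-\frac{\sinh\theta(N-1)}{\sinh\theta N}\to0,$$
so $|Rd_j|\sim\mu$. The vectors $a_i=\rho_i^\star Rd_j/|Rd_j|$ have disjoint supports and are thus orthonormal.

Put $\bar u=\bar u(\rho^\star)$, $h_\tau=(\bar u,-\sigma\tau)$ and $g_i=1-\rho_i^\star v_j(\rho^\star)$. Then
$$\rho_i^\star d_j^\top u(\rho^\star,\tau)=1-g_i+(1+o(1))\mu Z(a_i,h_\tau).\tag{D.2}$$

Fix a set $I$ of at least $s/2$ jumps. For a fixed unit $h$, the Gaussian vector in Lemma 5 has covariance equal to the identity plus a positive rank-one matrix of norm at most one. Its maximum and its largest absolute coordinate are both $(1+o_P(1))\sqrt{2\log s}$.

Apply Lemma 5 on arbitrarily fine finite nets of the unit circle in a plane containing all $h_\tau$. By linearity, with probability tending to one,
$$\max_{i\in I}Z(a_i,h_\tau)\ge(1-o(1))|h_\tau|\sqrt{2\log s/n'}\quad\text{for all }\tau.\tag{D.3}$$
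Passing to subsequences leaves two cases.

*Case 1: $\theta n/s\to\infty$.* Here $g_i\sim\theta$ and $|h_\tau|^2\sim s\theta^{-3}+\sigma^2\tau^2$. By (D.2) and (D.3), it suffices that, for some fixed $\eta'>0$,
$$2\log s\,\big(s/\theta+\theta^2\sigma^2\tau_{\min}^2\big)\ge(1+\eta')n'.\tag{D.4}$$
Lemmas 4 and 6 give $\|\Omega/w-I\|=o(1)$ and $|\gamma^o-\gamma_S^\star|\le C\sigma\sqrt{\theta s/n}$. Hence
$$\tau_{\min}\ge\frac{(1-o(1))w}{\delta+C\sigma\sqrt{\theta/n}},\qquad\theta^2\sigma^2\tau_{\min}^2\ge(4-o(1))\min(\sigma^2/\delta^2,n).$$
If the minimum is $n$, then (D.4) is immediate. Otherwise, use $n_1\le p\theta/4+2s\log s/\theta$ to obtain
$$n'\le(1+o(1))n-\frac{p\theta}4\le(1-\eta/2)\Big(\frac{2s\log s}\theta+n_2\Big).$$
This again gives (D.4).

*Case 2: $\theta n/s$ is bounded.* Let $y_1,y_2,\dots$ be the increments of $v(\rho^\star)$ on the segment after jump $i$, so that $|y_1|=g_i$. By (B.1),
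$$y_1=2\cosh(\theta k)\,y_{1+k}-y_{1+2k}.$$
Square this identity and sum over $1\le k\le n/(3s)$ and over $i$. The result is $(n/s)\sum_ig_i^2\le C\mu^2|\bar u|^2$.

Thus $g_i\le C\mu|\bar u|/\sqrt n$ for at least half of the jumps. Take these as $I$. Since $|h_\tau|\ge|\bar u|>0$, (D.2) and (D.3) prove (D.1). ∎

*Proof of Proposition 1(1).* Let $P$ be the projection onto $\ker L$, and put $e=PD_S^\top\rho^\star$, which is nonzero. For a sign consistent minimizer $\hat\beta$, the vector $\xi=(y-X\hat\beta)/(n\lambda)$ satisfies $X^\top\xi=D^\top\rho$, with $\rho_S=\rho^\star$ and $\|\rho\|_\infty\le1$. Hence
$$PX^\top\xi=e,\qquad\rho_i^\star(X^\top\xi)_{j_i+1}\ge0\quad\text{for all }i.\tag{D.5}$$

The first equation fixes the component of $\xi$ in the range of $XP$. Since $\hat\beta\in\ker L$, the other component is a multiple of the corresponding component of $\epsilon$. Thus, for all $\lambda$, the vector $\xi$ lies in one plane determined by $(XP,\epsilon)$.

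With probability tending to one, $\|XP\|\le2\sqrt n$, so $|e|\le2\sqrt n|\xi|$. The vector $e$ is constant on segments. For a deterministic half of the jumps, it follows that $|e_{j_i+1}|\le|e|\sqrt{2/n}\le3|\xi|$.

The matrix $X(I-P)$ is independent of $(XP,\epsilon)$. For a fixed unit $\xi$, the variables $((I-P)X^\top\xi)_{j_i+1}$ are independent centered Gaussians with variance $1-o(1)$. The net argument for (D.3) now shows that every nonzero $\xi$ in the plane has an index $i$ in that half with
$$\rho_i^\star((I-P)X^\top\xi)_{j_i+1}<-|\xi|\sqrt{\log s}.$$
This contradicts (D.5). ∎

*Proof of Proposition 1(2).* Start from evenly spaced jumps of size $\delta$. Shift each jump independently by zero or one site, with equal probabilities. Under this prior, least squares over the resulting family maximizes the probability of exact recovery.

Changing one shift changes $X\beta$ by $\pm\delta X_j$, with a different column for each jump. Least squares fails if $\pm\langle X_j,\epsilon\rangle>\delta|X_j|^2/2$ for one of these $s$ signed columns.

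The variables $\pm\langle X_j,\epsilon\rangle/|\epsilon|$ are independent standard Gaussians, with maximum $(1+o_P(1))\sqrt{2\log s}$. Their thresholds are uniformly $(1+o_P(1))\delta\sqrt n/(2\sigma)$. When $n\le(1-\eta)n_2$, failure therefore has probability tending to one. ∎

## Appendix E. Proof on Consistency of Split LBI

*Proof of Theorem 3.* Fix the data, and run the iteration with $\gamma_T$ held at zero. Let $(\beta^o,\gamma^o)$ minimize the restricted loss, and let $\mathcal L_k$ be the excess loss at step $k$. Put $\rho_k=z_{k,S}-\gamma_{k,S}/\kappa$ and
$$\Psi_k=\|\gamma^o\|_1-\langle\gamma^o,\rho_k\rangle+\frac{|\beta_k-\beta^o|^2+|\gamma_{k,S}-\gamma^o|^2}{2\kappa}\ge0.$$
We use two deterministic facts from Huang et al. (2017, proofs of Theorem 3 and Lemma 9). If $\kappa\alpha\|H\|\le1$, then $\mathcal L_k$ is nonincreasing and $\Psi_{k+1}-\Psi_k\le-\alpha\mathcal L_k$.

The restricted loss is strongly convex, so the iterates are bounded uniformly in $k,\kappa,\alpha$. With $\tau_k=k\alpha/\nu$, summing the updates as in Lemma 1 gives, uniformly in $k$,
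$$z_{k,T}=D_Tu(\rho_k,\tau_k)+O(1/\kappa),\qquad\Omega\rho_k=\tau_k\gamma^o-\frac\alpha\nu\sum_{l<k}\gamma_{l,S}+O(1/\kappa).\tag{E.1}$$

Let $\kappa\to\infty$. On bounded time intervals, a subsequence of the piecewise constant interpolations has $\rho_k$ converging uniformly and $\gamma_{k,S}$ converging weakly. The inequalities $\int\langle\gamma_S,\rho-r\rangle\ge0$, for all paths $r$ in the cube, pass to the limit. The limit therefore solves (3.1). By uniqueness, $\rho_k$ converges locally uniformly to the oracle flow.

On the event of Appendix C, (E.1) gives $\|z_{k,T}\|_\infty<1$ up to $\bar k=\lfloor\nu\bar\tau/\alpha\rfloor$, for all large $\kappa$. The restricted iteration is then Split LBI itself. The oracle flow reaches $\rho^\star$ at some $\tau'<\bar\tau$, so $\Psi_k\to0$ at that time. The two facts above imply $\mathcal L_{\bar k}\to0$. Hence $\gamma_{\bar k,S}\to\gamma^o$, which has the correct signs.

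Now suppose (D.1) holds. The function $\tau\mapsto\|D_Tu(\rho^\star,\tau)\|_\infty$ is piecewise linear with finitely many pieces. It is therefore at least $1+e$ on $[\tau_{\min}-e,\infty)$, for some $e>0$.

Path consistency at step $k$ requires $\rho_k=\rho^\star$ and $\|z_{k,T}\|_\infty\le1$. For large $\kappa$, (E.1) excludes this when $\tau_k\ge\tau_{\min}-e$. Convergence to the oracle flow excludes it at earlier times.

In both cases the required lower bound on $\kappa$ is a finite function of the data. Take $\kappa_0$ to be its $(1-1/p)$-quantile, conditional on the relevant event. ∎

## References

Bellec, P. C., Zhang, C.-H., 2023. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* 51.

Cai, J.-F., Xu, W., 2015. Guarantees of total variation minimization for signal recovery. *Inf. Inference* 4.

Cao, Y., Sun, X., Yao, Y., 2024. Controlling the false discovery rate in transformational sparsity: Split Knockoffs. *J. R. Stat. Soc. B* 86.

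Cheng, C., Montanari, A., 2024. Dimension free ridge regression. *Ann. Statist.* 52.

Chernozhukov, V., Chetverikov, D., Kato, K., 2017. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., Yu, B., 2013. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110.

Falkowski, A., Słomiński, L., 2017. SDEs with constraints driven by semimartingales and processes with bounded $p$-variation. *Stochastic Process. Appl.* 127.

Fang, X., Koike, Y., 2021. High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* 31.

Genzel, M., März, M., Seidel, R., 2020. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952.

Gordon, Y., 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.

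Han, Q., Xu, X., 2023. The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

Huang, C., Sun, X., Xiong, J., Yao, Y., 2017. Boosting with structural sparsity: a differential inclusion approach. arXiv:1704.04833.

Jia, J., Rohe, K., 2015. Preconditioning the Lasso for sign consistency. *Electron. J. Stat.* 9.

Knowles, A., Yin, J., 2017. Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.

Lewko, A., Lewko, M., 2012. Estimates for the square variation of partial sums of Fourier series and their rearrangements. *J. Funct. Anal.* 262.

Osher, S., Ruan, F., Xiong, J., Yao, Y., Yin, W., 2016. Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.* 41.

Qian, J., Jia, J., 2012. On pattern recovery of the fused Lasso. arXiv:1211.5194.

Rojas, C. R., Wahlberg, B., 2014. On change point detection using the fused lasso method. arXiv:1401.5408.

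Tibshirani, R. J., Taylor, J., 2011. The solution path of the generalized lasso. *Ann. Statist.* 39.

Vaiter, S., Peyré, G., Dossal, C., Fadili, J., 2013. Robust sparse analysis regularization. *IEEE Trans. Inform. Theory* 59.

Wainwright, M. J., 2009. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Wang, F., Madrid Padilla, O. H., Yu, Y., Rinaldo, A., 2021. Denoising and change point localisation in piecewise-constant high-dimensional regression coefficients. arXiv:2110.14298.
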